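# Generalized extreme value regression for rare events: When one family of links suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized extreme value (GEV) link is widely used for imbalanced binary data, although there is seldom a reason to believe that it is the true link. We ask whether imbalance itself makes it correct, measuring error per expected event. The true link may have an exponential, polynomial, finite-endpoint power or probit-like lower tail.

Our main theorem makes no assumption on the covariates. Outside an arbitrarily small fraction of intercepts, the error of the GEV family is arbitrarily small whenever sufficiently few events occur at intermediate risk. For probit-like tails the family needs one more parameter, a ceiling. For a linear predictor with a log-concave density we obtain a dichotomy. If its upper tail is lighter than exponential, the original GEV family is asymptotically exact for all these links, with no exceptional intercepts. Otherwise no family of finite Vapnik–Chervonenkis dimension is. A minimum distance estimator attains the approximation error on the sampled units, up to a constant and a nearly parametric term in the number of events. Counterexamples show that the shape parameter, the ceiling, the exceptional intercepts and a condition on the link are all needed.

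## 1. Introduction

Technology adoption, loan default and insurance claims all produce binary data in which one response is much less frequent than the other. The decisions that follow, such as which firms to approach with a promotion, depend on small probabilities. These must be accurate in relative terms, and relative accuracy depends strongly on the link function.

The cost of a wrong link was studied by Czado and Santner (1992). Flexible families were proposed by Aranda-Ordaz (1981), Stukel (1988) and Chen, Dey and Shao (1999), among others. Wang and Dey (2010) introduced the GEV link with an unknown shape parameter and recommended it for imbalanced data. It has since been applied to rare events, for example by Calabrese and Osmetti (2013). The evidence for the recommendation is mostly empirical. Since the true link is an unknown function, it is not evident that any finite number of shape parameters should be enough.

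The closest theoretical result is due to Sei (2014). He showed that binomial regression with a link in an extreme value domain of attraction converges to a Poisson process whose intensity is a deformed exponential function. These are the intensities of the GEV link. His limit is taken on bounded sets of covariates, with the coefficients rescaled to the extreme value window of the link. Typical events then have risks of the same order. Owen (2007) and Glasserman and Li (2021) describe the limits of particular classifiers when the minority sample is held fixed. Liu and Wang (2025) treat extreme values of a heavy-tailed covariate, and Chen and Zhou (2026) assume that relative tail risks converge to a single-index form.

The extreme value window does not cover even a probit model with a normal covariate and a fixed slope. There the risks of two typical events differ by an unbounded factor. With irregular covariates the events can also form many clusters at quite different levels of risk, and no curve with a few parameters can be expected to fit them all.

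In this paper we show that such clusters coexist only for a small fraction of intercepts, whatever the covariate distribution. This leads to an approximation theorem that is uniform over all covariate distributions, dimensions and slopes. It applies to four types of link tail, at intercepts where few events have intermediate risk, and it uses a ceiling for one of the four types. For covariates with regular tails we then determine when the unmodified GEV family is correct at all large thresholds.

Several ingredients are borrowed. Matching the slope and curvature of a log tail by a GEV curve is the penultimate approximation of Fisher and Tippett (1928); see also Gomes and de Haan (1999). Our probit-like tails are a subclass of the Gaussian tails of Balkema, Klüppelberg and Resnick (1993). Bounding a variance outside an exceptional set by integrating a monotone mean is the idea of Rosenbloom (1962) in Wiman–Valiron theory. For normal noise the underlying identity goes back to Hatsell and Nolte (1971). The estimator follows Yatracos (1985).

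Section 2 gives a motivating example. Section 3 sets out the model and states the main theorems. Section 4 applies them to familiar links and designs and shows what cannot be dropped. Section 5 concludes. All proofs are in the Appendix.

## 2. A motivating example

Suppose that $P(y=1\mid S)=\Phi(S-A)$, where $S\sim N(0,\tau^2)$, and let $A\to\infty$. Put $\bar s=\tau^2A/(1+\tau^2)$ and $t=\bar s-A$. Mills' ratio gives, for bounded $u$,

$$
\log\frac{\Phi(t+u)}{\Phi(t)}=|t|u-\frac{u^2}{2}+o(1). \tag{2.1}
$$

Among the events, $S-\bar s$ is therefore asymptotically normal with variance $\tau^2/(1+\tau^2)$.

At low risk the logit and complementary log–log (Cloglog) links are exponential curves. So is the extreme value limit of the probit link. An exponential curve only shifts a normal distribution, and would give the events the variance $\tau^2$. The discrepancy does not shrink as the events become rarer.

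A GEV curve with shape $\xi=-1/t^2$ gives

$$
t^2\log\Big(1+\frac{u}{|t|}\Big)=|t|u-\frac{u^2}{2}+o(1),
$$

which agrees with (2.1). The shape parameter tends to zero, but its effect does not. The true link in this example is symmetric, so $\xi$ is not correcting skewness. It supplies the curvature of the log risk where the events occur.

## 3. Generalized extreme value link model under imbalance

Let $\mathbf x\in\mathbb R^k$ include the constant 1, and let $P(y=1\mid\mathbf x)=F(\mathbf x'\boldsymbol\beta)$ for a continuous distribution function $F$. We call $F$ the link. Write $\mathbf x'\boldsymbol\beta=S-A$, where the *threshold* $A$ is minus the intercept and $S$ is the rest of the linear predictor. Define

$$
p_A(s)=F(s-A),\qquad \pi(A)=E\,p_A(S),\qquad A^*=\sup\{A:\pi(A)>0\}.
$$

The event rate $\pi(A)$ tends to zero as $A\uparrow A^*$. We consider only $A<A^*$. The distribution of $S$ among the events is

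$$
\nu_A(ds)=p_A(s)\,P(S\in ds)/\pi(A).
$$

### 3.1. GEV curves and the error per event

The GEV link is

$$
G_\xi(z)=1-\exp\{-(1-\xi z)_+^{-1/\xi}\},
$$

with the Cloglog link at $\xi=0$. A *GEV curve* is a function $g(s)=G_\xi(c_0+c_1s)$ with $c_1>0$. Equivalently, $g=1-e^{-\lambda}$, where the intensity $\lambda(s)$ is one of

$$
c(s-s_0)_+^{\alpha},\qquad ce^{\kappa s},\qquad c(s_0-s)_+^{-\alpha},
\qquad c,\alpha,\kappa>0. \tag{3.1}
$$

The last intensity is infinite for $s\ge s_0$. A *capped GEV curve* is $\min(g,\omega)$, with a ceiling $\omega\in(0,1]$.

The error of a curve $g$ is

$$
E|g(S)-p_A(S)|\big/\pi(A). \tag{3.2}
$$

Let $e(A)$ be its infimum over GEV curves and $e^c(A)$ its infimum over capped GEV curves. Predicting no events has error one, so $e^c\le e\le1$. If a sample has $m$ expected events, its distributions under $g$ and $p_A$ differ in total variation by at most $m$ times (3.2).

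### 3.2. Four types of tail

Let $t_0=\inf\{t:F(t)>0\}$. Since the intercept is free, we translate $F$ so that either $t_0=0$, or $t_0=-\infty$ and $F(0)<1$. We consider the following links.

- **(E)** $F(t)\sim ce^{\kappa t}$ as $t\to-\infty$, with $c,\kappa>0$, and $F<1$ everywhere.
- **(P)** $F(-x)$ is regularly varying as $x\to\infty$, with index $-\alpha_0<0$.
- **(W)** $t_0=0$, and $F$ is regularly varying at zero with index $\alpha_0>0$.
- **(G)** $F(t)\sim e^{\ell(t)}$ as $t\downarrow t_0$, where $\ell$ is $C^3$, $\ell''<0$ and $\ell'\to\infty$. With $\sigma=(-\ell'')^{-1/2}$, we require that $\sigma'\to0$ and that $\ell'\sigma$ be monotone near $t_0$.

The logit, Student $t$, linear and probit links are examples of the four types, in that order.

### 3.3. Arbitrary covariates

Tail conditions say nothing about the middle of the link. We therefore keep track of the share of events at intermediate risk,

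$$
\mu_\delta(A)=\nu_A\{s:\delta<p_A(s)<1-\delta\}.
$$

**Theorem 1.** *Let $F$ be of type* (E), (P), (W) *or* (G), *and let $\eta>0$. There is a $\delta>0$, depending only on $F$ and $\eta$, with the following property. Let $S$ have any distribution, and let $I=[a,b]$ satisfy one of two conditions:*

1. *$a$ is a median of $S$ and $b-a\ge1/\delta$;*
2. *$b=A^*<\infty$.*

*Then*

$$
\operatorname{Leb}\{A\in I:\ \mu_\delta(A)\le\delta,\ e^c(A)>\eta\}\le\eta\,(b-a).
$$

*For types* (E), (P) *and* (W), *the same holds with $e$ in place of $e^c$.*

The covariates may be discrete, dependent or heavy-tailed, and no moments are required. As $\delta$ does not depend on the distribution of $S$, the dimension and the slopes may change with the sample size.

For a fixed design the theorem has a simpler form. Say that a set of thresholds has *density zero* if its relative length in $[0,R]$ tends to zero as $R\to\infty$. When $A^*<\infty$, use $[A^*-r,A^*]$ with $r\downarrow0$ instead.

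**Corollary 1.** *Let $F$ be of one of the four types, and suppose that $\mu_\delta(A)\to0$ as $A\uparrow A^*$ for every $\delta>0$. Then $\{A:e^c(A)>\eta\}$ has density zero for every $\eta>0$.*

*The hypothesis on $\mu_\delta$ holds if $S$ is bounded above. It also holds if, as $s\to\infty$, the ratio $P(S>s+c)/P(S>s)$ tends to zero for every $c>0$, or to one for every $c>0$.*

The reason for Theorem 1 is easiest to see for a log-concave link. Raising the threshold removes low-risk events faster than high-risk events, so the mean of $\nu_A$ moves to the right. Its speed is a covariance that measures the spread of the events on the curvature scale of the link. After truncation, the mean cannot travel much farther than the threshold does. The spread is therefore bounded for most thresholds, and one GEV curve covers nearly all the events.

### 3.4. Covariates with regular tails

For regular designs, neither the ceiling nor the exceptional thresholds are needed. Let $s^*\le\infty$ be the upper endpoint of $S$. Call $S$ *light-tailed* if $Ee^{cS}<\infty$ for all $c>0$ and, for some $s_1<s^*$, its distribution on $(s_1,\infty)$ has a density lying between two positive multiples of a log-concave function.

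**Theorem 2.** *Fix the distribution of $S$ and let $A\uparrow A^*$.*

(a) *If $S$ is light-tailed, then $e(A)\to0$ for every link of the four types. The same is true for every link with $t_0=-\infty$ such that, for some $\kappa\in[0,\infty)$, $F(t+c)/F(t)\to e^{\kappa c}$ for all $c$ as $t\to-\infty$.*

(b) *If $P(S>s)$ is regularly varying at infinity, then $e(A)\to0$ for every link of the four types.*

(c) *Suppose that $P(S>s+c)/P(S>s)\to e^{-\kappa c}$ for all $c>0$, where $0<\kappa<\infty$. Let $\mathcal H$ be a class of curves such that the infimum of* (3.2) *over $\mathcal H$ tends to zero for every link of type* (W). *Then the subgraphs of $\mathcal H$ have infinite Vapnik–Chervonenkis (VC) dimension.*

A log-concave density has a nondecreasing hazard rate, so it falls under (a) or (c). For such a linear predictor, either the GEV family handles all four types of link, or no family of finite VC dimension does.

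### 3.5. Estimation

The approximating curve can be found without knowing the link or its type. Let $(\mathbf x_i,y_i)$, $i=1,\dots,n$, be independent observations from the model. Put $p_i=F(\mathbf x_i'\boldsymbol\beta)$ and $m=n\pi(A)$.

Fix $0<\gamma\le1/2$ and let $J=\lceil\gamma^{-1}\log(n/\gamma)\rceil$. Round a probability down to the largest of $e^{-\gamma},\dots,e^{-J\gamma}$ that is strictly below it, or to zero if there is none. Let $\mathcal F\subset\mathbb R^n$ be the finite set of rounded vectors

$$
\big(\min\{\omega,G_\xi(\mathbf x_i'\mathbf b)\}\big)_{i\le n},
\qquad \mathbf b\in\mathbb R^k,\ \xi\in\mathbb R,\ 0<\omega\le1.
$$

Let $\mathcal B$ consist of the sets $\{i:f_i>f_i'\}$ with $f,f'\in\mathcal F$. Choose $\hat p\in\mathcal F$ to minimize

$$
\max_{B\in\mathcal B}\Big|\sum_{i\in B}(y_i-\hat p_i)\Big|.
$$

**Theorem 3.** *There is an absolute constant $C$ such that, for every link and every covariate distribution with $m\ge1$,*

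$$
\frac1m\,E\sum_{i=1}^n|\hat p_i-p_i|\le5e^c(A)+15\gamma+C\sqrt{\frac{k\log J}{m}}.
$$

*If $\omega$ is fixed at one, the bound holds with $e(A)$ in place of $e^c(A)$.*

Take $\gamma=1/\log n$. Along any sequence of models whose approximation error vanishes, the fitted probabilities are then consistent per event as soon as $m/(k\log\log n)\to\infty$.

## 4. Applications and limits

### 4.1. Familiar links and designs

The logit and Cloglog links are of type (E). The Student $t$ and Cauchy links are of type (P). A GEV link with $\xi\neq0$ is of type (P) or (W).

Direct differentiation shows that type (G) contains every tail asymptotic to $c|t|^r\exp(-c'|t|^q)$ with $q>1$, and hence the probit link. It also contains the log–log link $\exp(-e^{-t})$ and the links $\exp(-t^{-q})$ on $t>0$, with $q>0$. Stukel's links are of type (G), (E) or (P), according as their lower-tail parameter is positive, zero or negative.

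Wang and Dey (2010) simulate Cloglog and probit responses from one normal covariate and several categorical ones. When these covariates are independent, $S$ is a finite mixture of translates of a normal distribution. It is light-tailed, because the largest translate dominates the upper tail. By Theorem 2(a), the GEV model for this design becomes exact as the intercept decreases, under either of their links and under all the others above.

### 4.2. What cannot be dropped

Theorem 2(c) shows that some restriction on intermediate risks is needed. The next theorem treats the other features of Theorem 1.

**Theorem 4.**

(a) (A shape parameter.) *Let $S$ be standard normal. For no single distribution function $F_1$ do the curves $F_1(c_0+c_1s)$, $c_1>0$, have error tending to zero for every link of type* (W).

(b) (The ceiling.) *For the probit link, there are a distribution of $S$ and a set of thresholds of positive upper density along which $\mu_\delta(A)\to0$ for every $\delta>0$, but $\liminf e(A)>0$.*

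(c) (Exceptional thresholds.) *For the probit link, there are a distribution of $S$ and thresholds $A_j\to\infty$ such that $\mu_\delta(A_j)\to0$ for every $\delta>0$, but $\liminf e^c(A_j)>0$.*

(d) (A condition on the link.) *Let $F(t)=|t|e^t$ for $t\le-2$, and let $S$ be standard exponential. Then $\mu_\delta(A)\to0$ for every $\delta>0$, but $\liminf_{A\to\infty}e^c(A)>0$.*

The lower tail in (d) is smooth, log-concave and in the Gumbel domain of attraction. Thus Theorem 1 is not a consequence of the classical domain of attraction conditions.

## 5. Conclusion and discussion

We have given conditions under which the choice of a link for rare events becomes a finite-dimensional problem. For the four types of tail, one shape parameter suffices with light-tailed or regularly varying covariates. With arbitrary covariates, the shape parameter and a ceiling suffice at nearly all thresholds where few events have intermediate risk. The relevant feature of the true link is its lower tail, not its skewness.

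Wang and Dey (2010) end by asking for a second parameter that would separate skewness from tail behavior. For rare events our results point to a different second parameter. The ceiling stops a curve fitted to the events from overstating the risk of units far above them.

Theorem 3 concerns fitted probabilities at the sampled covariates. We do not claim that its estimator is easy to compute, or that the same bound holds for maximum likelihood or the ordinary posterior. A GEV curve with $\xi\ne0$ assigns probability zero to some outcomes, so likelihood methods can react sharply to a small misspecification. A practical Bayesian procedure with the same guarantee remains to be found.

## Appendix

We use three standard facts about regular variation: uniform convergence, Potter's bounds and the smooth variation theorem [Bingham, Goldie and Teugels (1987), Theorems 1.5.2, 1.5.6 and 1.8.2].

By dominated convergence, pointwise limits of GEV curves may be used to bound $e(A)$. These include the constants in $[0,1]$. They also include the curves equal to a constant for $s<s_0$ and to one for $s\ge s_0$, obtained by letting $\alpha\to0$ in the last intensity of (3.1).

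### Two lemmas for types (W) and (G)

For type (W), smooth variation gives a function $\ell$ with $F\sim e^\ell$, $t\ell'(t)\to\alpha_0$ and $t^2\ell''(t)\to-\alpha_0$. For type (G), use the given $\ell$ and set $\alpha_0=\infty$.

In both cases $\ell$ is increasing and concave on some interval $(t_0,t_1]$. Extend it as a constant beyond $t_1$. Put $F_0=e^\ell$ on $(t_0,\infty)$ and $F_0=0$ elsewhere. Then $F_0$ is bounded, absolutely continuous and log-concave. The ratio $F/F_0$ lies between two positive constants on $(t_0,\infty)$.

Let $h$ be the right derivative of $\ell$. It is nonnegative and nonincreasing, and $h(t)\to\infty$ as $t\downarrow t_0$. For $t$ near $t_0$, write $\sigma=\{-\ell''(t)\}^{-1/2}$ and $\alpha=\alpha(t)=h(t)^2\sigma^2$. Define

$$
\psi_t(u)=\ell(t+\sigma u)-\ell(t)-\sqrt\alpha\,u,\qquad
\lambda_t(t+\sigma u)=F_0(t)\,(1+u/\sqrt\alpha)_+^{\alpha}.
$$

Thus $\lambda_t$ is an intensity of the form (3.1). On $(-\sqrt{\alpha_0},\infty)$, let

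$$
\psi(u)=\alpha_0\log(1+u/\sqrt{\alpha_0})-\sqrt{\alpha_0}\,u,
$$

read as $-u^2/2$ when $\alpha_0=\infty$. Note that $|u\psi'(u)|\to\infty$ at both ends of this interval.

**Lemma 1.** *As $t\downarrow t_0$, we have $\alpha\to\alpha_0$ and, locally uniformly for $u>-\sqrt{\alpha_0}$,*

$$
t+\sigma u\to t_0,\qquad \psi_t\to\psi,\qquad \psi_t'\to\psi',\qquad
\frac{1-\exp\{-\lambda_t(t+\sigma u)\}}{F(t+\sigma u)}\to1.
$$

*For type* (G), *also $\lambda_t\le F_0$ on $(-\infty,t]$ when $t$ is close to $t_0$.*

*Proof.* For type (W), $\sigma\sim t/\sqrt{\alpha_0}$, and the limits follow from $t\ell'(t)\to\alpha_0$.

For type (G), we first note that $\sigma=o(|t|)$. If $t_0=-\infty$, this follows from $\sigma'\to0$. If $t_0=0$, then $\sigma$ has a limit at zero. The limit must be zero because $h\to\infty$, and again $\sigma'\to0$ gives the claim.

Hence $t+\sigma u\to t_0$ and $\sigma(t+\sigma u)/\sigma(t)\to1$, so $\psi_t''\to-1$ locally uniformly. Since $\psi_t(0)=\psi_t'(0)=0$, this gives the limits of $\psi_t$ and $\psi_t'$. For every $u$ we have $\sqrt\alpha+\psi_t'(u)=\sigma h(t+\sigma u)\ge0$, so $\alpha\to\infty$. The last limit now follows from

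$$
\alpha\log(1+u/\sqrt\alpha)-\sqrt\alpha\,u\to-u^2/2.
$$

The function $\alpha(\cdot)$ is monotone and tends to infinity at $t_0$, so it is nonincreasing. Also $(1/h)'=1/\alpha$. For $t_0<z<t$ with $\lambda_t(z)>0$, it follows that

$$
\frac1{h(z)}\ge\frac1{h(t)}-\frac{t-z}{\alpha(t)}=\frac1{(\log\lambda_t)'(z)}.
$$

Integrating $h\le(\log\lambda_t)'$ from $z$ to $t$ gives $\lambda_t(z)\le F_0(z)$. If $t_0=0$, letting $z\downarrow0$ shows that $\lambda_t$ vanishes on $(-\infty,0]$. ∎

**Lemma 2.** *Let $\nu_A^0$ be the event distribution defined with $F_0$ in place of $F$. Let $\phi$ be bounded and nondecreasing, and put $M(A)=\int\phi\,d\nu_A^0$. For every distribution of $S$, the function $M$ is locally absolutely continuous on $(-\infty,A^*)$, and almost everywhere*

$$
M'(A)=\frac12\iint|\phi(s)-\phi(s')|\,|h(s-A)-h(s'-A)|\,\nu_A^0(ds)\,\nu_A^0(ds').
$$

*Proof.* By Fubini's theorem, $E\{\phi(S)F_0(S-A)\}$ is absolutely continuous in $A$, with derivative $-E\{\phi(S)F_0'(S-A)\}$ almost everywhere. The same holds with $\phi=1$. Since $F_0'=hF_0$, the quotient rule gives

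$$
M'(A)=-\operatorname{Cov}_{\nu_A^0}\{\phi(S),h(S-A)\}.
$$

The two functions are monotone in opposite directions, which gives the formula. ∎

### Proof of Theorem 1

Fix a small $\varepsilon>0$ and put $R=b-a$. Let $C$ denote constants that depend only on $F$. We show that, for small $\delta$, the error is at most $C\varepsilon$ at every $A\in I$ with $\mu_\delta(A)\le\delta$, apart from a set of length $2\varepsilon R$. Every choice below depends only on $F$ and $\varepsilon$.

**Type (E).** Take $g(s)=1-\exp\{-ce^{\kappa(s-A)}\}$. The ratio $g/p_A$ is a bounded function of $s-A$ that tends to one at $\pm\infty$. For small $\delta$, it is within $\varepsilon$ of one outside $\{\delta<p_A<1-\delta\}$. The error is therefore at most $\varepsilon+C\delta$.

**Types (W) and (G).**

*Step 1: the exceptional thresholds.* Let $\rho=\max(R,1)$, and let $\phi(s)$ be $s$ truncated to $[a-\rho,b+\rho]$. Under condition 1, $M$ increases by at most $3R$ on $I$. Under condition 2, we have $t_0=0$ and all events lie in $[a,b]$, so it increases by at most $R$.

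Let $D(A)$ be the double integral in Lemma 2, taken with $\nu_A$ in place of $\nu_A^0$. Since $\nu_A\le C\nu_A^0$, the lemma gives $\int_I D(A)\,dA\le CR$. After discarding thresholds of total length $\varepsilon R$, we may assume that

$$
D(A)\le K:=C/\varepsilon. \tag{A.1}
$$

If $t_0=-\infty$, discard also the thresholds $A<a+\varepsilon R$. As $a$ is a median, the remaining ones satisfy

$$
\nu_A(-\infty,a-1)\le\frac{2F(a-1-A)}{F(a-A)}\le\varepsilon
$$

for small $\delta$, because $A-a\ge\varepsilon/\delta$ and $h\to\infty$. If $t_0=0$, the left side is zero.

*Step 2: a window containing most events.* Let $L=\{s\ge a-1:0<p_A(s)\le\delta\}$. If $\nu_A(L)\le\varepsilon$, the step function $1\{p_A\ge1-\delta\}$ has error at most $2\varepsilon+\delta+\delta/(1-\delta)$, and we are done.

Otherwise (A.1) provides a point $\bar s\in L$ such that, with $t=\bar s-A$,

$$
\int d(s)\,\nu_A(ds)\le K/\varepsilon,\qquad
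d(s)=|\phi(s)-\phi(\bar s)|\,|h(s-A)-h(t)|. \tag{A.2}
$$

Since $F(t)\le\delta$, taking $\delta$ small makes $t$ as close to $t_0$ as we wish.

Choose $-\sqrt{\alpha_0}<u_-<0<u_+$ with $|u_\pm\psi'(u_\pm)|>2K/\varepsilon^2$, and let

$$
V=[\bar s+\sigma u_-,\ \bar s+\sigma u_+].
$$

For small $\delta$, the function $\phi$ is the identity on $V$. Indeed, if $t_0=0$, then $V\subset(A,A+1]$. If $t_0=-\infty$, then $|t|\le R+1$ and $\sigma=o(|t|)$, so $V\subset[a-R,b]$.

At the endpoints of $V$, Lemma 1 now gives $d=|u_\pm\psi_t'(u_\pm)|\ge K/\varepsilon^2$. The function $d$ does not decrease as $s$ moves away from $\bar s$. By (A.2),

$$
\nu_A(V^c)\le\varepsilon. \tag{A.3}
$$

*Step 3: the curve for type* (G). Let $\omega$ be the value of $p_A$ at the right endpoint of $V$, and take

$$
g(s)=\min\{\omega,\ 1-e^{-\lambda_t(s-A)}\}.
$$

By Lemma 1, $|g/p_A-1|\le\varepsilon$ on $V$ and $g\le Cp_A$ to the left of $V$. To the right of $V$, we have $g\le\omega\le p_A$. By (A.3), the error is at most $C\varepsilon$.

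*Step 4: the curve for type* (W). Put $v=(s-A)/t$. On $V$, this variable stays in a fixed compact subset of $(0,\infty)$. Choose $0<\zeta<\min(1,\alpha_0)$ so that $(v-\zeta)_+^{\alpha_0-\zeta}/v^{\alpha_0}$ is within $\varepsilon/2$ of one on that set. Take the GEV curve $g$ with intensity

$$
\lambda(s)=F(t)(v-\zeta)_+^{\alpha_0-\zeta}.
$$

For small $\delta$, we have $|g/p_A-1|\le\varepsilon$ on $V$.

For $v\le1$, uniform convergence on $[\zeta,1]$ and the inequality $\zeta^{-\zeta}\le e^{1/e}$ give $g\le2p_A$. Potter's bounds give the same inequality for $t\le s-A\le t_\zeta$, where $t_\zeta\in(0,1]$ depends only on $F$ and $\zeta$. By (A.3), the region $s\le A+t_\zeta$ contributes at most $C\varepsilon$ to the error.

For $s>A+t_\zeta$, we have $|g-p_A|\le p_A/F(t_\zeta)$. By (A.2), this region contributes at most

$$
\frac{K}{\varepsilon F(t_\zeta)(t_\zeta-t)\{h(t)-h(t_\zeta)\}},
$$

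which is below $\varepsilon$ for small $\delta$.

**Type (P).** Only condition 1 can occur. Translate $S$ and $A$ so that $a=0$. Write $T(x)=F(-x)$ and $H(s)=P(S>s)+T(R)$. For $A\in[0,R]$, we have $\pi(A)\ge F(0)P(S>A)$ and $\pi(A)\ge T(R)/2$. Hence $H(A)\le C\pi(A)$.

The nondecreasing function $-\log H$ has total increase at most $2\alpha_0\log R$ for large $R$. Apply the weak-type maximal inequality to its Stieltjes measure, with $K=4\alpha_0/\varepsilon$. Outside a set of thresholds of length $\varepsilon R$, we obtain

$$
P(S>A-x)\le C\pi(A)\exp\{Kx(\log R)/R\}\qquad\text{for all }x>0. \tag{A.4}
$$

Put $\theta=\alpha_0/(16K)$. For large $R$ and $3\le x\le\theta R$, we have $x/\log x\le2\theta R/\log R$. Since $T(x)\le Cx^{-\alpha_0/2}$, inequality (A.4) gives

$$
\nu_A\{s:x\le A-s<2x\}\le Cx^{-\alpha_0/2+4K\theta}=Cx^{-\alpha_0/4}.
$$

Summing over dyadic multiples of any $x_0\ge3$ yields

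$$
\nu_A\{s:x_0\le A-s\le\theta R\}\le Cx_0^{-\alpha_0/4}. \tag{A.5}
$$

Choose $N\ge1$ with $N^{-\alpha_0/2}\le\varepsilon$. Then choose $0<\zeta<\alpha_0/2$ so that $|v^\zeta-1|\le\varepsilon/2$ on $[\theta,N]$. Take the GEV curve $g$ with intensity

$$
\lambda(s)=T(R)\{(A-s)_+/R\}^{-(\alpha_0-\zeta)}.
$$

With $x=A-s$ and $R$ large, the error splits into four parts.

- For $\theta R\le x\le NR$, uniform convergence gives $|g/p_A-1|\le\varepsilon$.
- For $x>NR$, both curves are at most $2\varepsilon T(R)\le4\varepsilon\pi(A)$.
- For $x<\theta R$, Potter's bounds and the positivity of $T$ give $g\le C_\zeta p_A$. If $\delta<T(x_0)$, the part of this region where $p_A<1-\delta$ contributes at most $(C_\zeta+1)(Cx_0^{-\alpha_0/4}+\delta)$, by (A.5).
- If $\delta<1-F(0)$, then $g=1$ wherever $p_A\ge1-\delta$. This region contributes at most $\delta/(1-\delta)$.

Choosing $x_0$ large and then $\delta$ small makes the total at most $C\varepsilon$. ∎

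### Proof of Corollary 1

Apply Theorem 1 with any tolerance $\eta'<\eta$. The condition $\mu_\delta(A)\le\delta$ holds near $A^*$, so $\{e^c>\eta\}$ has upper density at most $\eta'$. This proves the first assertion.

For the second, choose $t_0<t'<t''<t'''$ such that $\{\delta<F<1-\delta\}\subset(t'',t''']$. If $S$ is bounded above, then $s^*-A\to t_0$, so eventually $\mu_\delta(A)=0$. Otherwise

$$
\mu_\delta(A)\le\frac{P(A+t''<S\le A+t''')}{F(t')\,P(S>A+t')},
$$

which tends to zero under either tail condition. ∎

### Proof of Theorem 2

**(a)** Suppose first that $F(t+c)/F(t)\to e^{\kappa c}$. This includes types (E) and (P). Potter's bounds give $F(S-A)/F(-A)\le Ce^{(\kappa+1)S_+}$ for large $A$. Take $g(s)=1-\exp\{-F(-A)e^{\kappa s}\}$. By dominated convergence, both $p_A(S)/F(-A)$ and $g(S)/F(-A)$ converge in $L^1$ to $e^{\kappa S}$. Hence $e(A)\to0$.

Now let $F$ be of type (W) or (G). Let $q$ be the log-concave function in the definition of light tails. Set it to zero below $s_1$ and take its upper semicontinuous version. Let $\bar s$ maximize $F_0(s-A)q(s)$, and put $t=\bar s-A$.

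We claim that $t\to t_0$. If $s^*<\infty$, this follows from $t\le s^*-A$. If $s^*=\infty$, the moment condition forces the slope of $\log q$ to tend to $-\infty$. For each $t'>t_0$, the product is then eventually strictly decreasing on $[A+t',\infty)$, which proves the claim.

Take $g(s)=1-e^{-\lambda_t(s-A)}$, and define

$$
w(u)=q(\bar s+\sigma u)e^{\sqrt\alpha u},\qquad
P_t(u)=\frac{p_A(\bar s+\sigma u)}{F_0(t)e^{\sqrt\alpha u}},\qquad
Q_t(u)=\frac{g(\bar s+\sigma u)}{F_0(t)e^{\sqrt\alpha u}}.
$$

Zero maximizes $\log w+\psi_t$, and $\psi_t'(0)=0$. Hence the log-concave function $w$ has its maximum at zero.

We have $P_t\le Ce^{\psi_t}$ and $Q_t\le(1+u/\sqrt\alpha)_+^\alpha e^{-\sqrt\alpha u}$. Both majorants are log-concave with mode zero. By Lemma 1, they are eventually bounded by $Ce^{-c|u|}$ for some $c>0$. Moreover, $P_t$ and $Q_t$ converge to $e^\psi$ uniformly on compact subsets of $\mathbb R$, where $e^\psi=0$ for $u\le-\sqrt{\alpha_0}$. Therefore

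$$
\sum_{j\ge0}\ \sup_{j\le|u|\le j+1}|P_t(u)-Q_t(u)|\to0.
$$

Let $u_0=\min(1,\sqrt{\alpha_0}/2)$. By unimodality, the integral of $w$ over each set $\{j\le|u|\le j+1\}$ is at most $u_0^{-1}\int_{-u_0}^{u_0}w$. Also $P_t$ is bounded away from zero on $[-u_0,u_0]$. It follows that $\int|P_t-Q_t|w=o(\int P_tw)$. Thus $\{S>s_1\}$ contributes $o(1)$ to the error.

It remains to consider $\{S\le s_1\}$. If $t_0=0$, both curves eventually vanish there, because the support of $\lambda_t$ begins at $t-\sigma\sqrt\alpha\to0$. If $t_0=-\infty$, Lemma 1 gives $g\le Cp_A$ there. For fixed $s_2\in(s_1,s^*)$, the contribution is then at most

$$
\frac{CF(s_1-A)}{P(S>s_2)\,F(s_2-A)}\to0.
$$

**(b)** Take $g=F(-A)$ on $(-\infty,A)$ and $g=1$ on $[A,\infty)$. For large $A$,

$$
\pi(A)\ge F(1)P(S>A+1)\ge cP(S>A).
$$

Fix a small $\theta>0$ and split $E|g(S)-p_A(S)|$ into three regions. The region $S>(1+\theta)A$ contributes $o\{P(S>A)\}$. By regular variation, the region $|S-A|\le\theta A$ contributes $\{O(\theta)+o(1)\}P(S>A)$.

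For types (E), (W) and (G), the remaining region contributes at most $F(-\theta A)=o\{P(S>A)\}$. For type (P), the ratio $F(S-A)/F(-A)$ is bounded on that region and tends to one. The contribution is then $o\{F(-A)\}$, while $\pi(A)\ge cF(-A)$ by Fatou's lemma. Letting $\theta\downarrow0$ proves (b).

**(c)** Fix $N$. For $\epsilon\in\{-1,1\}^N$, let $F_\epsilon$ be the piecewise linear distribution function through $(0,0)$, $(N+1,1)$ and the points

$$
\Big(j,\ \frac{j+\epsilon_j/3}{N+1}\Big),\qquad j=1,\dots,N.
$$

Each is of type (W) and has $\pi(A)\le P(S>A)$. By hypothesis, there are curves $g_{\epsilon,A}\in\mathcal H$ such that $g_{\epsilon,A}(S)-F_\epsilon(S-A)\to0$ in probability, conditionally on $S>A$.

The conditional distribution of $S-A$ tends to an exponential distribution. For large $A$, we can therefore find points $s_j$ near $A+j$ at which

$$
|g_{\epsilon,A}(s_j)-F_\epsilon(j)|<\frac1{3(N+1)}\qquad\text{for all }\epsilon.
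$$

The subgraphs of $\mathcal H$ then shatter the $N$ points $(s_j,j/(N+1))$. ∎

### Proof of Theorem 3

Here $C$ denotes absolute constants. We first bound the VC dimension of $\mathcal B$.

Take $N\ge k+1$ pairs $(\mathbf x_i,z_i)$ with $0<z_i<1$, and put $r_i=-\log(1-z_i)$. The inequality $G_\xi(\mathbf x_i'\mathbf b)>z_i$ is equivalent to

$$
\mathbf x_i'\mathbf b>U_i(\xi):=(1-r_i^{-\xi})/\xi,
$$

with $U_i(0)=\log r_i$. For fixed $\xi$, these inequalities have at most $(eN/k)^k$ patterns as $\mathbf b$ varies.

By the theorem of the alternative, the set of feasible patterns depends on $\xi$ only through the signs of $\sum_i c_iU_i(\xi)$, where $c$ runs over the minimal linear dependencies among the $\mathbf x_i$. Up to scaling there are at most $\{eN/(k+1)\}^{k+1}$ such dependencies. Each involves at most $k+1$ indices. Thus $\xi\sum_i c_iU_i(\xi)$ is an exponential sum with at most $k+2$ terms, and it either vanishes identically or has at most $k+1$ real zeros. The ceiling multiplies the number of patterns by at most $N+1$. Altogether there are at most $(CN/k)^{Ck}$ patterns.

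Apply this count to $N$ units at the $J$ rounding levels. The class $\mathcal F$ has at most $(CNJ/k)^{Ck}$ restrictions to these units, and $\mathcal B$ has at most the square of that number of traces. Hence $\mathcal B$ has VC dimension at most $Ck\log J$.

Write $\|f\|_{\mathcal B}=\max_{B\in\mathcal B}|\sum_{i\in B}f_i|$. Let $y'$ be a conditionally independent copy of $y$ given the covariates. Given the covariates and the set $\{i:y_i\ne y_i'\}$, the nonzero differences $y_i-y_i'$ are independent symmetric signs. This set has expected size at most $2m$.

For a class of VC dimension $v$ on $N$ points, the expected maximum of such signed sums is at most $C\sqrt{vN}$ [Devroye and Lugosi (2001), Chapters 3 and 4]. By Jensen's inequality,

$$
E\|y-p\|_{\mathcal B}\le E\|y-y'\|_{\mathcal B}\le C\sqrt{mk\log J}.
$$

For any $f\in\mathcal F$, the definitions of $\mathcal B$ and $\hat p$ give

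$$
\|\hat p-f\|_1\le2\|\hat p-f\|_{\mathcal B}\le4\|y-f\|_{\mathcal B}.
$$

Consequently,

$$
\|\hat p-p\|_1\le5\|f-p\|_1+4\|y-p\|_{\mathcal B}.
$$

Rounding changes a probability $g$ by at most $\gamma g+\gamma/n$. If $f$ is the rounded version of a curve with error $e_g$, then

$$
E\|f-p\|_1\le me_g+\gamma m(1+e_g)+\gamma.
$$

Let $e_g$ decrease to $e^c(A)\le1$ and use $m\ge1$ to obtain the bound. The argument with $\omega=1$ is the same. ∎

### Proof of Theorem 4

**(a)** Take $F(t)=t^\alpha$ on $[0,1]$. Given $S>A$, the variable $u=A(S-A)$ tends in total variation to a standard exponential, and $\pi(A)\asymp A^{-\alpha}P(S>A)$. If the error tends to zero, there are $a_A$ and $b_A>0$ such that $A^\alpha F_1(a_A+b_Au)\to u^\alpha$ locally in measure on $(0,\infty)$. By monotonicity, the convergence holds for every $u>0$.

Let $U$ be the quantile function of $F_1$, and put $z=A^{-\alpha}$. Inverting gives $\{U(zv)-a_A\}/b_A\to v^{1/\alpha}$ for $v>0$. Therefore

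$$
\lim_{z\downarrow0}\frac{U(4z)-U(2z)}{U(2z)-U(z)}=2^{1/\alpha}.
$$

This cannot hold for both $\alpha=1$ and $\alpha=2$.

**A common argument for (b)–(d).** On the interval where an intensity (3.1) is positive and finite, $\log\lambda$ is concave or convex, and $1/(\log\lambda)'$ is affine.

In each example below, the rescaled event distribution converges in total variation to a density that is positive on an interval. The risks tend to zero on that interval, so $\mu_\delta\to0$. Suppose that the error tends to zero along a sequence. Along a subsequence, $g/p_A\to1$ almost everywhere on the interval. The true risk grows by an unbounded factor across every subinterval, so a ceiling is eventually inactive on compact subintervals. Hence $\log\lambda-\log p_A\to0$ almost everywhere.

Finally, concave or convex functions that converge almost everywhere to a differentiable limit also have convergent derivatives at interior points. We may therefore differentiate the limits below.

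**(b)** Let $R_j=10^j$, and let the distribution of $S$ be proportional to

$$
N(0,1)+\sum_{j\ge1}e^{-0.245R_j^2}\,\Delta_{0.85R_j},
$$

where $\Delta_s$ is a unit mass at $s$. Consider $A\in[R_j,1.01R_j]$. These intervals have positive upper density.

The normal component contributes $\exp\{-A^2/4+o(A^2)\}$ to $\pi(A)$, and $0.25R_j^2\le A^2/4\le0.2551R_j^2$. The $j$th atom contributes at most $e^{-0.256R_j^2}$, and the other atoms contribute less. So among the events $u=S-A/2$ is asymptotically $N(0,1/2)$.

Suppose that GEV curves have vanishing error along a sequence of these thresholds. By (2.1),

$$
(\log\lambda)'(A/2+u)=A/2-u+o(1).
$$

Thus $\lambda(s)=c(s-s_0)_+^\alpha$ eventually. Evaluating $1/(\log\lambda)'=(s-s_0)/\alpha$ at $u=0$ and $u=1$ gives $\alpha\sim A^2/4$ and $s_0=o(A)$. It follows that

$$
\log\lambda(0.85R_j)=-\frac{A^2}{8}+\frac{A^2}{4}\log\frac{1.7R_j}{A}+o(A^2)\to\infty,
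$$

because $\log(1.7/1.01)>1/2$. At the $j$th atom, $g\to1$ while $p_A\to0$. The mass of that atom divided by $\pi(A)$ tends to infinity, which is a contradiction.

**(c)** Let $A_j=10^j$. Let the distribution of $S$ be proportional to a unit mass at zero plus the densities

$$
e^{-0.4A_j^2}\big/\Phi(s-A_j)\quad\text{on }[0.2A_j,0.4A_j],\qquad j\ge1.
$$

The $j$th piece has mass $\exp\{-0.08A_j^2+o(A_j^2)\}$. At $A=A_j$, the atom and the earlier pieces contribute $O(e^{-0.46A^2})$ to $\pi(A)$, and the later pieces contribute less. Among the events, $v=S/A$ is therefore asymptotically uniform on $[0.2,0.4]$.

Vanishing error along a subsequence would give $A^{-2}\log\lambda(Av)\to-(1-v)^2/2$. Hence

$$
\frac{A}{(\log\lambda)'(Av)}\to\frac1{1-v}.
$$

The left side is affine in $v$ and the limit is not, which is a contradiction.

**(d)** The unnormalized event density is $(A-s)e^{-A}$ on $[0,A-2]$, and the remaining mass is $O(e^{-A})$. Among the events, $v=S/A$ thus has limiting density $2(1-v)$ on $(0,1)$.

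Vanishing error along any sequence would give

$$
\log\lambda(Av)-A(v-1)-\log A\to\log(1-v).
$$

Differentiating, we obtain

$$
A\Big\{\frac1{(\log\lambda)'(Av)}-1\Big\}\to\frac1{1-v}.
$$

Again the left side is affine in $v$ and the limit is not. ∎
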